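# An Exponential Phase Transition for Support Recovery with Outlier Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the common support of $n$ vectors in $\mathbb R^d$, each $k$-sparse, from $m<k$ Gaussian measurements per vector. Ramesh, Murthy and Tyagi showed that order $(k/m)^2\log d$ samples suffice for deterministic inputs. We ask what happens when a fraction $\epsilon$ of the inputs are arbitrary vectors that do not share the support. We prove that the sample complexity is multiplied by $\exp(\Theta(\min\{\epsilon k/m,\sqrt{\epsilon k}\}))$. Thus there are two further phase transitions. At $m\asymp\epsilon k$ the quadratic law becomes exponential, and at $m\asymp\sqrt{\epsilon k}$ the exponent stops growing. A closed-form estimator attains the upper bound for every $m\ge2$. The lower bound holds even without noise, and with outliers that are themselves $k$-sparse. If the outliers can be chosen after the measurement matrices are seen, exact recovery is impossible beyond the first transition, and the optimal number of missed coordinates is of order $\min\{k,(\epsilon k/m)^2\}$.

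## 1. Introduction

In support recovery, we observe $Y=\Phi x+W\in\mathbb R^m$ and seek the locations of the nonzero entries of a $k$-sparse vector $x\in\mathbb R^d$. For a single vector and a Gaussian matrix $\Phi$, this takes order $k\log(d-k)$ measurements at low signal to noise ratio [4].

Fewer measurements per vector are needed when $n$ samples $x_1,\dots,x_n$ share a support $\mathcal S$ and each is measured with its own matrix. For $m$ above $k$, the requirement is essentially on the product $mn$ [5]. For $m$ below $k$, Ramesh, Murthy and Tyagi found that order $(k/m)^2\log d$ samples are necessary and sufficient for Gaussian inputs [2]. In [1] they extended the upper bound to deterministic inputs with bounded magnitudes, provided $m\ge2\log(d/\delta)$, where $\delta$ is the error probability.

These results require every sample to have support $\mathcal S$. This requirement is hard to check when $m<k$, because the measurements of a sample can be fitted exactly on any set of $k$ coordinates. It also matters for the estimator in [1], which in expectation ranks the coordinates by $\sum_i x_{iu}^2$. If the regular samples have unit entries, a fraction $2/k$ of outliers with the same norm, concentrated on one coordinate, already changes that ranking.

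In this work, we determine the price of allowing a fraction $\epsilon$ of the inputs to be arbitrary. For noiseless measurements, a constant dynamic range and error probability $1/d$, the answer is as follows.

| Measurements per sample | Sample complexity |
|---|---|
| $\epsilon k\lesssim m\ll k$ | $(k/m)^2\log d$ |
| $\sqrt{\epsilon k}\lesssim m\lesssim\epsilon k$ | $(k/m)^2\,e^{\Theta(\epsilon k/m)}\log d$ |
| $2\le m\lesssim\sqrt{\epsilon k}$ | $(k/m)^2\,e^{\Theta(\sqrt{\epsilon k})}\log d$ |

In summary, a fraction of order $m/k$ of outliers costs only a constant factor, and a larger fraction costs exponentially more. Without outliers, polynomially many samples can make up for a constant number of measurements per sample. With any fixed positive fraction of outliers, a number of samples polynomial in $k$ requires $m=\Omega(k/\log k)$.

We know of no earlier characterization of this problem. The closest work with $m<k$ is [3], where random samples are drawn on one of $\ell$ supports and $\tilde O((k\ell/m)^4)$ samples suffice. Outlier tasks have been studied in multi-task feature learning under restricted eigenvalue conditions [6], and in mixed regression with small batches, where the tasks share a few regression vectors [7]. Here no vector need occur twice, and every restricted Gram matrix is singular.

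Our methods have several precedents. In the scalar Gaussian model, contamination by mean shifts is known to allow consistent estimation at logarithmic rates through Fourier statistics [8, 9, 10]. The middle row of the table is related to this phenomenon. The pairing of polynomial estimators with moment matching comes from functional estimation [11, 12], and the cancellation of Gaussian noise by imaginary noise is due to Stefanski [13]. Section 5 adapts the pairwise testing and total variation arguments of robust statistics [14]. Two difficulties are particular to the present model. The estimator must deconvolve at a noise level that is unknown and different in every sample. The lower bound must hide a coordinate to exponential accuracy when there is no noise and the regular inputs are bounded.

We note that the constants in the exponents of our two bounds differ. Apart from these constants, the bounds match for $\delta\le1/k$. For larger $\delta$, one term has a gap of at most a factor $\log k$.

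*Notation.* The letters $c,C$ denote positive absolute constants that may change from line to line, and $\mathrm i=\sqrt{-1}$. The $u$th column of $\Phi_i$ is $\Phi_{iu}$, and $\mathbf e_u$ is the $u$th standard basis vector. Throughout, $R$ has the distribution of the norm of a standard Gaussian vector in $\mathbb R^m$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $|N|$ for the total variation norm of a signed measure $N$.

*Organization.* Section 2 states the problem and the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats outliers that depend on the matrices, and Section 6 lists open questions. The appendices contain the proofs of the technical lemmas.

## 2. Problem formulation and main results

We observe $\{Y_i,\Phi_i\}_{i=1}^n$, where $Y_i=\Phi_ix_i+W_i$.

**Assumption 1.** The $m\times d$ matrices $\Phi_i$ have $\mathcal N(0,1/m)$ entries, and the vectors $W_i$ have $\mathcal N(0,\sigma^2)$ entries, where $\sigma\ge0$. All these entries are independent.

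**Assumption 2.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are deterministic. There are unknown sets $\mathcal S\subset[d]$ and $\mathcal O\subset[n]$, with $|\mathcal S|=k$ and $|\mathcal O|\le\epsilon n$, such that for every $i\notin\mathcal O$,
$$\operatorname{supp}(x_i)=\mathcal S,\qquad 0<x_{\min}\le|x_{iu}|\le x_{\max}\quad(u\in\mathcal S).$$
We call these inputs *regular*. The *outliers* $x_i$, $i\in\mathcal O$, are unrestricted.

The case $\epsilon=0$ is the model of [1]. We assume throughout that $0\le\epsilon\le1/3$, $0<\delta\le1/3$ and $2\le m\le k\le d/2$.

**Definition 1.** The sample complexity $n^*$ is the least $n$ for which some estimator satisfies $\Pr(\hat{\mathcal S}\ne\mathcal S)\le\delta$ for all inputs obeying Assumption 2.

Our results are expressed through
$$K=\frac{kx_{\max}^2+m\sigma^2}{x_{\min}^2},\qquad \Gamma=\min\Big\{\frac{\epsilon K}{m},\sqrt{\epsilon K}\Big\}.$$
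In this notation, the upper bound of [1] is $O((K/m)^2\log(d/\delta))$. For the lower bounds we require
$$m\le c_0k,\qquad 2\le x_{\max}/x_{\min}\le k^{1/4},\qquad d\le e^k,\tag{1}$$
where $c_0$ is a sufficiently small absolute constant. In particular, (1) forces $k$ to be large.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$n^*\le C\,\frac{K^2}{m^2}\Big(\log d+e^{C\Gamma}\log\frac k\delta\Big),$$
*and every $n$ above this bound suffices. If (1) holds, then also*
$$n^*\ge c\,\frac{K^2}{m^2}\Big(\log d+e^{c\Gamma}\log\frac1\delta\Big).$$
*The lower bound remains true if the outliers must be $k$-sparse with $\|x_i\|_2^2\le2Kx_{\min}^2$.*

The table in the introduction is the following special case.

**Corollary 2.** *Let $\sigma=0$, $x_{\max}=2x_{\min}$ and $\delta=1/d$, and let $\Gamma_0=\min\{\epsilon k/m,\sqrt{\epsilon k}\}$. Under (1),*
$$c\,\frac{k^2}{m^2}e^{c\Gamma_0}\log d\le n^*\le C\,\frac{k^2}{m^2}e^{C\Gamma_0}\log d.$$

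It is essential in Theorem 1 that the inputs are fixed before the matrices are drawn. To show this, we consider a second model, with *overwritten measurements*. All inputs are regular, and an adversary who sees the inputs, matrices and noise replaces at most $\epsilon n$ of the vectors $Y_i$. When $\sigma=0$, this is the same as choosing the outliers after seeing the matrices. Estimators in this model return sets of size $k$.

**Theorem 3.** *Consider the model with overwritten measurements.*

*(a) If $n\ge C(K/m)^2\log(d/\delta)$, some estimator satisfies $|\mathcal S\setminus\hat{\mathcal S}|\le C(\epsilon K/m)^2$ with probability at least $1-\delta$. In particular, recovery is exact when $\epsilon\le cm/K$.*

*(b) Suppose that (1) holds and $\epsilon\ge Cm/K$. For every $n$ and every estimator, there are inputs and an adversary for which $|\mathcal S\setminus\hat{\mathcal S}|\ge c\min\{k,(\epsilon K/m)^2\}$ with probability greater than $1/3$.*

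Finally, the exponential cost in Theorem 1 is spent on only a few coordinates.

**Corollary 4.** *Under Assumptions 1 and 2, $C(K/m)^2\log(d/\delta)$ samples suffice to find a set $\hat{\mathcal S}$ of size $k$ with $|\mathcal S\setminus\hat{\mathcal S}|\le C\Gamma^2$, with probability at least $1-\delta$.*

## 3. Analysis of the estimator

The estimator in [1] averages the squares of the proxies $\Phi_{iu}^\top Y_i$. We use a complex, normalized proxy, and replace the square by a function whose *expectation* lies in $[0,1]$ for every input. The outliers can then move the expected average by at most $\epsilon$.

### 3.1 A complex proxy for the samples

Put $G_i=\sqrt m\,\Phi_i$. Let $\theta_i=Y_i/\|Y_i\|_2$, and let $\theta_i'$ be a unit vector orthogonal to $\theta_i$, chosen as a measurable function of $\theta_i$. Define
$$Z_i=G_i^\top(\theta_i+\mathrm i\theta_i')\in\mathbb C^d,\qquad \rho_i=\frac{x_i}{\sqrt{\|x_i\|_2^2+m\sigma^2}}\in\mathbb R^d.$$
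If $Y_i=0$, take a fixed $\theta_i$. If $x_i=0$, take $\rho_i=0$. Every sample has $\|\rho_i\|_2\le1$. A regular sample has $\rho_{iu}^2\ge1/K$ on $\mathcal S$ and $\rho_{iu}=0$ elsewhere.

**Lemma 5.** *The vector $Z_i$ is distributed as*
$$R\rho_i+(I-\rho_i\rho_i^\top)^{1/2}(h+\mathrm ih'),$$
*where $R,h,h'$ are independent and $h,h'\sim\mathcal N(0,I_d)$. If $q$ is entire and $\mathbb E|q(Z_{iu})|<\infty$, then*
$$\mathbb E\,q(Z_{iu})=\mathbb E\,q(\rho_{iu}R).\tag{2}$$

*Proof.* The case $x_i=0$, $\sigma=0$ of the first claim is immediate. Otherwise, let $y$ be $Y_i$ rescaled to be standard Gaussian. Gaussian conditioning gives $G_i=y\rho_i^\top+\tilde G$, where $\tilde G$ is independent of $y$ and has independent $\mathcal N(0,I-\rho_i\rho_i^\top)$ rows. Multiplying by the orthonormal vectors $\theta_i,\theta_i'$ proves the first claim.

Given $R$, the law of $Z_{iu}$ is invariant under rotations about the point $\rho_{iu}R$. Hence (2) follows from the mean value property. ∎

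Identity (2) does not require knowledge of $\|x_i\|_2$, since the imaginary part automatically has the variance needed to cancel the interference.

### 3.2 A separation condition for support recovery

For $\rho\in[-1,1]$, let $Z(\rho)$ have the law of $Z_{iu}$ when $\rho_{iu}=\rho$. The next lemma, proved in Appendix A, separates $\rho=0$ from $\rho^2\ge1/K$ by a margin $\gamma$ and bounds the resulting second moment.

**Lemma 6.** *For each $\gamma\in[m/(2K),2/3]$, there is an explicit entire function $q_\gamma$ such that $p_\gamma(\rho)=\mathbb E\,q_\gamma(Z(\rho))$ has the following properties on $[-1,1]$.*

1. *$p_\gamma(0)=0$ and $0\le p_\gamma\le1$.*
2. *$p_\gamma(\rho)\ge\gamma$ whenever $\rho^2\ge1/K$.*
3. *$\mathbb E|q_\gamma(Z(\rho))|^2\le\Lambda_\gamma$, where $\Lambda_\gamma=\exp(C\min\{\gamma K/m,\sqrt{\gamma K}\})$.*
4. *If $\gamma K\le m^2$, then $p_\gamma(\rho)\le120\gamma K\rho^2$.*

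Let $[t]_B$ denote $t$ clipped to $[-B,B]$. With $B=40\Lambda_\gamma/\gamma$, set
$$\hat\lambda_u(\gamma)=\frac1n\sum_{i=1}^n\big[\operatorname{Re}q_\gamma(Z_{iu})\big]_B,\qquad \lambda_u(\gamma)=\frac1n\sum_{i=1}^np_\gamma(\rho_{iu}).$$
Clipping changes each expectation by at most $\Lambda_\gamma/B=\gamma/40$. The clipped summands are independent, bounded by $B$, and have variance at most $\Lambda_\gamma$. Bernstein's inequality therefore gives
$$\Pr\big(|\hat\lambda_u(\gamma)-\lambda_u(\gamma)|>\gamma/20\big)\le2\exp(-cn\gamma^2/\Lambda_\gamma).\tag{3}$$
Properties 1 and 2 give the separation
$$\lambda_u(\gamma)\ge2\gamma/3\quad(u\in\mathcal S),\qquad \lambda_v(\gamma)\le\epsilon\quad(v\notin\mathcal S).\tag{4}$$

### 3.3 Proof of the upper bound

Take $\gamma_0=m/(2K)$ and $\gamma_1=\max\{2\epsilon,\gamma_0\}$. The estimator forms a list and then prunes it:
$$\mathcal L=\{u:\hat\lambda_u(\gamma_0)\ge\gamma_0/2\},\qquad \hat{\mathcal S}=\{u\in\mathcal L:\hat\lambda_u(\gamma_1)\ge7\gamma_1/12\}.$$

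Consider the deterministic set $\mathcal F=\{v\notin\mathcal S:\lambda_v(\gamma_0)\ge0.45\gamma_0\}$. Only outliers contribute to $\lambda_v$ for $v\notin\mathcal S$. Property 4 and $\|\rho_i\|_2\le1$ thus give
$$\sum_{v\notin\mathcal S}\lambda_v(\gamma_0)\le120\gamma_0\epsilon K,\qquad\text{so}\qquad|\mathcal F|\le300\epsilon K.$$
Since $\Lambda_{\gamma_0}\le C$, it follows from (3) and (4) that
$$\mathcal S\subset\mathcal L\subset\mathcal S\cup\mathcal F\tag{5}$$
with probability at least $1-\delta/2$, once $n\ge C(K/m)^2\log(d/\delta)$.

For the second step, $\epsilon\le\gamma_1/2$. By (4), the threshold $7\gamma_1/12$ classifies $u$ correctly whenever $|\hat\lambda_u(\gamma_1)-\lambda_u(\gamma_1)|\le\gamma_1/20$. We have $\Lambda_{\gamma_1}\le Ce^{C\Gamma}$ and $\gamma_1\ge m/(2K)$. By (3), all of $\mathcal S\cup\mathcal F$ is therefore classified correctly with probability at least $1-\delta/2$, once
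$$n\ge C\frac{K^2}{m^2}e^{C\Gamma}\log\frac{k+300\epsilon K}{\delta}.$$
Finally, $\epsilon K$ equals either $m\Gamma$ or $\Gamma^2$, so $\epsilon K\le k(1+\Gamma)^2$. After increasing $C$, we may replace the last logarithm by $\log(k/\delta)$. This proves the upper bound in Theorem 1. ∎

## 4. Lower bound

The lower bound in [2] uses Gaussian inputs, which do not satisfy the magnitude constraints of Assumption 2. We use a smooth prior with bounded support. Throughout this section (1) holds, and we rescale so that $x_{\min}=1$ and $x_{\max}=b$.

### 4.1 An expansion of the law of one sample

Fix $\mathcal T\subset[d]$ with $k/2\le|\mathcal T|<k$. Let $f$ be the probability density
$$f(x)\propto\exp\big(-(1-x^2)^{-8}\big),\qquad|x|<1.$$
Let $x^{\mathcal T}$ be supported on $\mathcal T$, with entries $(b/4)(3+X_j)$, where the $X_j$ are independent with density $f$. These entries lie in $[b/2,b]\subset[1,b]$.

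For $u\notin\mathcal T$, let $P_{u,t}$ be the law of $(Y,\Phi)$ when the input is $x^{\mathcal T}+t\mathbf e_u$. Write $P_0$ for this law at $t=0$, and $\|\cdot\|$ for the norm of $\mathcal L_2(P_0)$. The following lemma is proved in Appendix B.

**Lemma 7.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose that $r>0$, $r^2\le c_1K$ and $r^2m\le K^{3/2}$. Then there are functions $A_0,A_1,\dots$, depending on $u$ and $r$, with*
$$\|A_\ell\|\le r^{-\ell}e^{Cr^2m/K},$$
*such that for all real $t$ with $|t|\le r/2$,*
$$P_{u,t}=\Big(\sum_{\ell\ge0}t^\ell A_\ell\Big)P_0+N_t.$$
*Both terms on the right are nonnegative measures, and $|N_t|\le\eta$, where $\eta=Ce^{-c\sqrt K}$.*

We use two elementary facts about probability measures $Q,Q'$. First, suppose that $Q-Q'=\beta(\Delta P_0+N)$ and $Q'\ge\beta P_0$, with $0<\beta\le1$. Then
$$H^2(Q,Q')\le4\|\Delta\|^2+2|N|.\tag{6}$$
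Indeed, $(\sqrt q-\sqrt{q'})^2\le\min\{(q-q')^2/q',|q-q'|\}$. Apply the first bound where the density of $\Delta P_0$ exceeds that of $N$ in absolute value, and the second elsewhere.

Second, suppose that $H^2(Q,Q')\le1$ and that a test between $Q^{\otimes n}$ and $Q'^{\otimes n}$ has both errors at most $5\delta/4$. Then
$$n\ge\frac{c\log(1/\delta)}{H^2(Q,Q')}.\tag{7}$$
This follows from Le Cam's inequality, which gives $(1-H^2/2)^{2n}\le1-(1-5\delta/2)^2\le\min\{5\delta,35/36\}$.

### 4.2 The bound without outliers

Let $P_u=(P_{u,1}+P_{u,-1})/2$. Apply Lemma 7 with $r^2=c_1K/m$, noting that $r\ge2$ by (1). The odd terms cancel, so
$$P_u=(A_0+\Delta)P_0+N,\qquad\|\Delta\|\le C\sum_{\ell\ge2}r^{-\ell}\le\frac{Cm}K,$$
where $N\ge0$ and $|N|\le\eta\le C/K^2$. Also $P_0=A_0P_0+N_0$. By (6) and the triangle inequality,
$$H^2(P_u,P_v)\le Cm^2/K^2\qquad(u,v\notin\mathcal T).\tag{8}$$

For the rest of this section, let $|\mathcal T|=k-1$, and suppose that an estimator meets Definition 1 with $n$ samples. Under $P_u$, all inputs are regular for the support $\mathcal T\cup\{u\}$. Hence (7) and (8) give
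$$n\ge c(K/m)^2\log(1/\delta).\tag{9}$$

We next show that
$$n\ge c(K/m)^2\log d.\tag{10}$$
Since $\log d\le K$, we may assume $n\le K^3$. Then $n\eta\le1/6$, because $K$ is large. The function $L_u=A_0+\Delta$ is nonnegative and has $P_0$-mean at most 1. Moreover, $0\le A_0\le1$, and $1-A_0$ has mean at most $\eta$. Therefore
$$\|L_u\|^2\le1+\|L_u-1\|^2\le1+2\|\Delta\|^2+2\eta\le e^{Cm^2/K^2}.$$
The measures $P_u^{\otimes n}$ and $(L_uP_0)^{\otimes n}$ differ by mass at most $n\eta$. By the Cauchy–Schwarz inequality,
$$\tfrac23\le P_u^{\otimes n}(\hat{\mathcal S}=\mathcal T\cup\{u\})\le\tfrac16+\Big(e^{Cnm^2/K^2}P_0^{\otimes n}(\hat{\mathcal S}=\mathcal T\cup\{u\})\Big)^{1/2}.$$
For some $u$, the last probability is at most $1/(d-k+1)\le2/d$. This proves (10).

### 4.3 The bound with outliers

Random signs removed the linear term of the expansion. Outliers can remove many more terms, by the following lemma from Appendix C. Let $\pi$ be the uniform distribution on $\{-1,1\}$, and let $\pi_0$ be the unit mass at 0.

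**Lemma 8.** *Let $\epsilon>0$, let $L\ge1$ be an integer, and put $M=4L/\sqrt\epsilon$. There are nonnegative measures $\mu_+,\mu_-$ on $[-M,M]$, with a common mass $\alpha\le\epsilon/8$, such that $\nu=\pi+\mu_--\pi_0-\mu_+$ satisfies*
$$\int t^\ell\,d\nu=0\quad(0\le\ell\le L),\qquad\Big|\int t^\ell\,d\nu\Big|\le\epsilon M^\ell\quad(\ell>L).$$

If $\Gamma$ is bounded by an absolute constant, (9) and (10) already prove the theorem. So assume that $\Gamma$ is large. Take $L=\lfloor c_2\Gamma\rfloor\ge1$, with $c_2$ small, and $r=2M$. The two terms in the definition of $\Gamma$ give
$$\frac{r^2}K=\frac{64L^2}{\epsilon K}\le64c_2^2\le c_1,\qquad\frac{r^2m}K\le64c_2L\le\sqrt K.$$
Thus Lemma 7 applies.

Fix distinct $u,v\notin\mathcal T$, and write $P_{u,\mu}=\int P_{u,t}\,d\mu(t)$. With $\beta=1/(1+2\alpha)$, define the probability measures
$$\begin{aligned}
Q_u&=\beta(P_{u,\pi}+P_{u,\mu_-}+P_{v,\mu_+}),\\
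Q_v&=\beta(P_{v,\pi}+P_{v,\mu_-}+P_{u,\mu_+}),\\
Q_0&=\beta(P_0+P_{u,\mu_+}+P_{v,\mu_+}).
\end{aligned}$$
Then $Q_u-Q_0=\beta P_{u,\nu}=\beta(\Delta P_0+N)$, where $|N|\le3\eta$ and, for small enough $c_2$,
$$\|\Delta\|\le\sum_{\ell>L}\epsilon M^\ell r^{-\ell}e^{Cr^2m/K}\le\epsilon\,2^{-L}e^{64Cc_2L}\le\epsilon e^{-L/2}.$$
The same holds for $Q_v-Q_0$. By (6) and the triangle inequality,
$$H^2(Q_u,Q_v)\le16\epsilon^2e^{-L}+24\eta\le C\frac{m^2}{K^2}e^{-c\Gamma}.\tag{11}$$
The last step uses $\epsilon K/m\le\Gamma^2$ and $\Gamma\le\sqrt K$.

Under $Q_u$, an input is regular for $\mathcal T\cup\{u\}$ except with probability at most $2\alpha\le\epsilon/4$. The exceptional inputs are $k$-sparse and have squared norm at most $kb^2+M^2\le2K$. By the Chernoff bound, more than $\epsilon n$ of them occur with probability at most $e^{-\epsilon n/2}$. From (9) we have $\epsilon n\ge c\Gamma\log(1/\delta)$, so this probability is at most $\delta/4$.

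The inputs are drawn independently of the matrices and noise. Hence the estimator errs with probability at most $5\delta/4$ under each of $Q_u^{\otimes n}$ and $Q_v^{\otimes n}$. Now (7) and (11) give
$$n\ge c(K/m)^2e^{c\Gamma}\log(1/\delta).$$
Together with (10), this completes the proof of Theorem 1. ∎

## 5. Overwritten measurements

### 5.1 Comparing groups of coordinates

An adversary who sees the matrices can exploit the large values of $q_\gamma$, so we now use a bounded statistic. For disjoint sets $\mathcal A,\mathcal B$ of equal size, let
$$D_i(\mathcal A,\mathcal B)=\operatorname{sign}\Big(\sum_{u\in\mathcal A}\operatorname{Re}(Z_{iu}^2)-\sum_{v\in\mathcal B}\operatorname{Re}(Z_{iv}^2)\Big).$$
Say that $\mathcal A$ *beats* $\mathcal B$ if $\sum_iD_i(\mathcal A,\mathcal B)>0$. Appendix D proves the following bound.

**Lemma 9.** *There is an absolute constant $c_3>0$ such that, for a regular sample and sets $\mathcal A\subset\mathcal S$ and $\mathcal B\subset\mathcal S^c$ of size $j$,*
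$$\mathbb E\,D_i(\mathcal A,\mathcal B)\ge\beta_j,\qquad\text{where }\beta_j=\min\{c_3\sqrt j\,m/K,\ 4/5\}.$$

*Proof of Theorem 3(a).* Let $j$ be the least positive integer with $c_3\sqrt j\,m/K\ge3\epsilon$. Then $j-1\le C(\epsilon K/m)^2$, so there is nothing to prove if $j>k$. Otherwise, return any $k$-set $\hat{\mathcal S}$ such that each of its $j$-subsets beats each $j$-subset of its complement. If there is none, return an arbitrary $k$-set.

Overwriting changes an average of the $D_i$ by at most $2\epsilon\le5\beta_j/6$. Also $j\le C(K/m)^2$, which implies $\beta_j^2\ge cjm^2/K^2$. Apply Hoeffding's inequality to the data before overwriting. It shows that $\mathcal S$ has the required property except with probability at most
$$d^{2j}\exp(-n\beta_j^2/72)\le\delta.$$
If both $\mathcal S$ and $\hat{\mathcal S}$ have the property, then $|\mathcal S\setminus\hat{\mathcal S}|<j$. Otherwise, $j$-subsets of $\mathcal S\setminus\hat{\mathcal S}$ and $\hat{\mathcal S}\setminus\mathcal S$ would beat each other. ∎

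*Proof of Corollary 4.* The adversary can simulate deterministic outliers, so Theorem 3(a) gives at most $C(\epsilon K/m)^2$ misses. By (5), any $k$-subset of $\mathcal L$ gives at most $300\epsilon K$ misses. Use the estimator with the smaller bound. ∎

### 5.2 A matching converse

*Proof of Theorem 3(b).* Let $j=\lfloor\min\{k/2,c(\epsilon K/m)^2\}\rfloor$, which is at least 1 by hypothesis. Take disjoint sets $\mathcal T,\mathcal A,\mathcal B$ of sizes $k-j,j,j$. In the scaling of Section 4, let $P_{\mathcal A}$ be the law of one sample whose input is $x^{\mathcal T}$ plus independent uniform signs on $\mathcal A$. Define $P_{\mathcal B}$ likewise.

Let $\Psi(\Phi_{\mathcal A})$ be the square root of the conditional density of $Y$ given $\Phi$ under $P_{\mathcal A}$. We suppress its dependence on $\Phi_{\mathcal T}$. Then
$$H^2(P_{\mathcal A},P_{\mathcal B})=\mathbb E\int\big(\Psi(\Phi_{\mathcal A})-\Psi(\Phi_{\mathcal B})\big)^2.$$
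By the Efron–Stein inequality, this is at most the sum of the $j$ analogous terms in which only one column of $\Phi_{\mathcal A}$ is resampled. Each term is bounded by (8), because adding the other $j-1$ signed columns to $Y$ is a Markov kernel. The total variation distance between $P_{\mathcal A}$ and $P_{\mathcal B}$ is therefore at most $C\sqrt j\,m/K\le\epsilon/10$.

The matrices have the same marginal under both laws. We can thus couple them as $(Y,\Phi)$ and $(Y',\Phi)$, with $\Pr(Y\ne Y')\le\epsilon/10$. When the support is $\mathcal T\cup\mathcal A$, the adversary replaces each $Y_i$ by $Y_i'$, provided this takes at most $\epsilon n$ changes. By Markov's inequality, this is possible with probability at least $9/10$. When the support is $\mathcal T\cup\mathcal B$, the adversary does nothing.

The resulting laws are within total variation distance $1/10$. Every $k$-set misses at least $j/2$ elements of one of the two supports. Hence, for one support, the estimator misses at least $j/2$ elements with probability at least $9/20$. Averaging over the inputs gives a deterministic instance. ∎

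## 6. Discussion

The quadratic law for support recovery tolerates a fraction of outliers of order $m/K$. Beyond that fraction, exact recovery costs an extra factor $e^{\Theta(\Gamma)}$ for deterministic outliers, and it is impossible for outliers that depend on the matrices.

The leading constant in the exponent remains open, as does the $\log k$ gap at constant error probability. Our proxy needs two orthogonal directions, so the upper bound does not cover $m=1$. The estimator for Theorem 3(a) uses exhaustive search, and an efficient replacement would be useful. It would also be interesting to find the sample complexity when the permitted number of misses lies between zero and order $\Gamma^2$.

## Appendix A

*Proof of Lemma 6.* Write $\operatorname{sinc}z=(\sin z)/z$. For real $t$,
$$\frac{t^2}{3+t^2}\le1-\operatorname{sinc}^2t\le\frac{t^2}3.\tag{12}$$
The first inequality is equivalent to $\csc^2t\ge t^{-2}+1/3$. This follows from the Laurent series for $|t|<\pi$, and from $\csc^2t\ge1$ otherwise. The second holds because $\operatorname{sinc}^2$ is the characteristic function of a symmetric variable with variance $2/3$. Since $\gamma\le2/3$, we also have
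$$\frac{t^2}{3+t^2}\ge\frac{6\gamma}5\qquad\text{whenever }t^2\ge18\gamma.\tag{13}$$

*Case 1: $\gamma K\le m^2$.* Take
$$q_\gamma(z)=1-\operatorname{sinc}^2(\omega z),\qquad\omega^2=360\gamma K/m.$$
We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, and $\operatorname{Im}Z(\rho)$ is a centered Gaussian with variance at most 1. Hence $\mathbb E|q_\gamma(Z(\rho))|^2\le8e^{8\omega^2}$. As $\gamma K/m\ge1/2$, this proves property 3.

By (2), $p_\gamma(\rho)=\mathbb E[1-\operatorname{sinc}^2(\omega\rho R)]$. This gives property 1, and (12) gives property 4. The Chernoff bound yields $\Pr(R^2<m/20)\le(e/20)^{m/2}<1/6$. On the complementary event, $\rho^2\ge1/K$ implies $(\omega\rho R)^2\ge18\gamma$. Property 2 follows from (12) and (13).

*Case 2: $\gamma K>m^2$.* Let $D$ be the least positive odd integer with $D^2\ge18\gamma K$. Then $9\le D\le6\sqrt{\gamma K}$. With $T_D$ the Chebyshev polynomial of degree $D$, define
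$$p(\rho)=1-\Big(\frac{T_D(\rho)}{D\rho}\Big)^2=\sum_{j=1}^{D-1}a_j\rho^{2j},\qquad q_\gamma(z)=\sum_{j=1}^{D-1}\frac{a_jz^{2j}}{\mathbb ER^{2j}}.$$
By (2), $p_\gamma=p$. For $\rho=\sin t$ with $|t|\le\pi/2$,
$$p(\rho)=1-\frac{\sin^2(Dt)}{D^2\sin^2t},$$
which proves property 1. Using $t^2/\sin^2t\le1+t^2$ and (12), we obtain
$$p(\rho)\ge1-\frac{1+t^2}{1+D^2t^2/3}=\Big(1-\frac3{D^2}\Big)\frac{D^2t^2}{3+D^2t^2}.$$
Since $t^2\ge\rho^2$ and $1-3/D^2\ge5/6$, (13) gives property 2.

A polynomial of degree at most $2D$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^{2D}\le6^D$ on the unit circle, by the Bernstein–Walsh inequality. Thus $|a_j|\le6^D$. Moreover, $|Z_{iu}|\le\|G_{iu}\|_2$, which is distributed as $R$. For $m\ge2$,
$$\frac{\mathbb ER^{4j}}{(\mathbb ER^{2j})^2}=\prod_{l=0}^{j-1}\frac{m+2j+2l}{m+2l}\le\binom{2j}j\le4^j.$$
Consequently $(\mathbb E|q_\gamma(Z(\rho))|^2)^{1/2}\le6^D\sum_{j<D}2^j\le12^D$, which proves property 3. ∎

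## Appendix B

We first bound the effect of a complex shift on $f$, continued analytically by its defining formula.

**Lemma B.1.** *There is $c_4\in(0,1/4]$ such that, for $0<s\le1$ and complex $z$ with $|z|\le c_4s$,*
$$\int_{|x|\le1-s}\Big|\frac{f(x+z)}{f(x)}\Big|^2f(x)\,dx\le1+C|z|^2.$$

*Proof.* Put $\varphi(x)=(1-x^2)^{-8}$ and $\tau=1-|x|$. On the disc $|z|\le\tau/2$ we have $|1-(x+z)^2|\ge(1-x^2)/4$, so $|\varphi(x+z)|\le4^8\varphi(x)$.

Let $w=-2\operatorname{Re}(\varphi(x+z)-\varphi(x))$, so that the squared ratio in the integral is $e^w$. For $|z|\le\tau/4$, Cauchy's estimates give
$$|w|\le C|z|\varphi(x)/\tau,\qquad|w+2\varphi'(x)\operatorname{Re}z|\le C|z|^2\varphi(x)/\tau^2.$$
For small $c_4$, the first estimate implies $|w|\le\varphi(x)/2$. Using $e^w\le1+w+w^2e^{|w|}$, we get
$$e^w\le1-2\varphi'(x)\operatorname{Re}z+C|z|^2\tau^{-2}\varphi(x)^2e^{\varphi(x)/2}.$$
Integrate against $f$ over $|x|\le1-s$. The second term vanishes by symmetry, and $\tau^{-2}\varphi^2e^{\varphi/2}f$ is bounded on $(-1,1)$. ∎

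*Proof of Lemma 7.* Put $G=\sqrt m\,\Phi$ and $y=\sqrt m\,Y$. Let $g$ be column $u$ of $G$, and let $R=\|g\|_2$. Under $P_{u,t}$,
$$y=Gx^{\mathcal T}+tg+\sqrt m\,W.$$
We will absorb $tg$ into a shift $tV$ of an unobserved vector $X$ with density $F$, where $V$ depends only on $G$. The observations are then a fixed function of $G$, $X$ and the remaining randomness. Only the conditional density $F(\cdot-tV)$ of $X$ depends on $t$.

We construct an event $\mathcal E$, determined by $(G,X)$, with two properties.

1. For real $|t|\le r/2$, the complement of $\mathcal E$ has probability at most $\eta$ under parameter $t$.
2. The function $J_t=\mathbf 1_{\mathcal E}F(X-tV)/F(X)$ extends holomorphically to $|t|\le r$. On this disc, $\mathbb E_0[|J_t|^2\mid G]\le e^{Cr^2R^2/K}$, where $\mathbb E_0$ is expectation at $t=0$.

*Case 1: $m\sigma^2\ge kb^2$.* Let $X$ be the standardized noise, let $V=g/(\sqrt m\,\sigma)$, and let $\mathcal E$ be the whole space. A Gaussian integral gives $\mathbb E_0[|J_t|^2\mid G]=e^{|t|^2\|V\|_2^2}$, and $\|V\|_2^2\le2R^2/K$.

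*Case 2: $m\sigma^2<kb^2$.* Here $K\le2kb^2\le2k^{3/2}$. Let $X=(X_j)_{j\in\mathcal T}$ and $k'=|\mathcal T|$. Gordon's comparison inequality [15] gives
$$\mathbb E\min_{\|\theta\|_2=1}\|G_{\mathcal T}^\top\theta\|_1\ge k'\sqrt{2/\pi}-\sqrt{k'm}.$$
The minimum is a $\sqrt{k'}$-Lipschitz function of $G_{\mathcal T}$, and $m\le k'/4$. By Gaussian concentration, it is at least $k'/4\ge k/8$ except with probability $e^{-ck}$.

Let $\mathcal G$ be the event that this bound holds and $R^2\le2m+3\sqrt K$. The chi-squared tail bound gives $\Pr(\mathcal G^c)\le e^{-ck}+e^{-\sqrt K}$.

On $\mathcal G$, comparison of support functions shows that $G_{\mathcal T}[-1,1]^{k'}$ contains the Euclidean ball of radius $k/8$. Hence there is a vector $V$ with
$$\frac b4G_{\mathcal T}V=g,\qquad\|V\|_\infty\le\frac{32R}{kb}\le\frac{CR}{\sqrt{kK}}.$$
Take the one of least Euclidean norm. Off $\mathcal G$, take the least-norm solution of the equation alone, which exists almost surely.

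On $\mathcal G$ we have $\|V\|_2^2\le CR^2/K$. The hypotheses on $r$ give $r^2R^2/K\le5\sqrt K$, so $r\|V\|_\infty\le Ck^{-1/8}$. Choose $s=C'k^{-1/8}$, with $C'$ absolute, so that $r\|V\|_\infty\le c_4s$. Since $k$ is large, $s\le1/2$. Set
$$\mathcal E=\mathcal G\cap\{\|X\|_\infty\le1-s\}.$$
Applying Lemma B.1 to each coordinate proves property 2.

On $\mathcal G$, a shifted coordinate can leave $[-1+s,1-s]$ only if its unshifted absolute value exceeds $1-2s$. The probability that this happens for some coordinate is at most $Ck\exp(-(4s)^{-8})\le Cke^{-ck}$. Since $\sqrt K\le2k$, property 1 follows.

*Conclusion in both cases.* For small enough $c_1$, averaging property 2 over $R$ gives
$$\mathbb E_0|J_t|^2\le(1-2Cr^2/K)^{-m/2}\le e^{2Cr^2m/K}\qquad(|t|\le r).$$
By Cauchy's formula and Minkowski's inequality, the $\ell$th Taylor coefficient of $J_t$ has $\mathcal L_2$ norm at most $r^{-\ell}e^{Cr^2m/K}$. Let $A_\ell$ be its conditional expectation given $(Y,\Phi)$ at $t=0$. This obeys the same bound.

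For real $|t|\le r/2$, the Taylor series converges in $\mathcal L_2$. Thus $(\sum_\ell t^\ell A_\ell)P_0$ is exactly the part of $P_{u,t}$ contributed by $\mathcal E$. The remaining part $N_t$ is nonnegative and has mass at most $\eta$. ∎

## Appendix C

*Proof of Lemma 8.* Let $p$ be a polynomial of degree at most $L$ with $|p|\le1$ on $[-M,M]$. Bernstein's inequality $|p'(t)|\le L/\sqrt{M^2-t^2}$ gives $|p'|\le2L/M$ on $[-M/2,M/2]$. A second application gives $|p''|\le8L^2/M^2$ on $[-M/4,M/4]$, which contains $[-1,1]$. Therefore
$$\Big|\frac{p(1)+p(-1)}2-p(0)\Big|\le\frac{4L^2}{M^2}=\frac\epsilon4.$$
By the Hahn–Banach and Riesz theorems, this functional is represented on polynomials of degree at most $L$ by a signed measure on $[-M,M]$ of norm at most $\epsilon/4$. Let $\mu_+-\mu_-$ be its Jordan decomposition.

Taking $p=1$ shows that the two parts have the same mass $\alpha\le\epsilon/8$. The moments of $\nu$ up to order $L$ vanish by construction. For $\ell>L$, we have $\epsilon M^\ell\ge\epsilon M^2\ge16$, so
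$$\Big|\int t^\ell\,d\nu\Big|\le1+\frac{\epsilon M^\ell}4\le\epsilon M^\ell.\qquad∎$$

## Appendix D

*Proof of Lemma 9.* Restrict $Z_i$ and $\rho_i$ to $\mathcal A\cup\mathcal B$, and call the restrictions $Z$ and $\rho$. Then $\rho$ vanishes on $\mathcal B$ and $\|\rho\|_2^2\ge j/K$.

By Lemma 5, given $R$, the vectors $(\operatorname{Re}Z\pm\operatorname{Im}Z)/\sqrt2$ are independent with law $\mathcal N(R\rho/\sqrt2,I-\rho\rho^\top)$. This law is unchanged by reversing the signs on $\mathcal B$. So $D_i$ is distributed as the sign of the inner product of two such vectors.

Rotating $\rho$ to the first axis, we see that $D_i$ has the law of $\operatorname{sign}(UU'+\chi\xi)$. Given $R$, the four variables are independent, with
$$U,U'\sim\mathcal N(\mu,s^2),\qquad\chi^2\sim\chi^2_{2j-1},\qquad\xi\sim\mathcal N(0,1),$$
where $\mu=R\|\rho\|_2/\sqrt2$, $s^2=1-\|\rho\|_2^2$ and $\chi\ge0$.

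Given $R$ and $|U|$, the sign of $U$ has mean $\tanh(\mu|U|/s^2)\ge\tanh(\mu|U|)$, where the mean is 1 if $s=0$. The same holds for $U'$. Hence
$$\mathbb ED_i\ge\mathbb E\Big[\tanh(\mu|U|)\tanh(\mu|U'|)\operatorname{erf}\Big(\frac{|UU'|}{\sqrt2\,\chi}\Big)\Big],$$
and the integrand is nonnegative.

For suitable absolute constants, the following hold together with probability at least $0.9$:
$$R^2\ge cm,\qquad\chi\le C\sqrt j,\qquad|U|,|U'|\ge c\sqrt{\mu^2+s^2}.$$
The first inequality implies $\mu^2+s^2\ge c\max\{1,\mu^2\}$ and $\mu^2\ge cjm/K$. On this event, the integrand is at least
$$\tanh^2\big(c\mu\max\{1,\mu\}\big)\operatorname{erf}\Big(\frac{c\max\{1,\mu^2\}}{\sqrt j}\Big)\ge\min\Big\{\frac{c'\mu^2}{\sqrt j},\,0.9\Big\}.$$
For $\mu\le1$, the last step uses linear lower bounds on $\tanh$ and $\operatorname{erf}$. For $\mu>1$, put $t=\mu^2/\sqrt j$. The left side is then at least $\tanh^2(c\max\{1,t\})\operatorname{erf}(ct)$, which is increasing, is of order $t$ near zero, and tends to 1.

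Multiplying by $0.9$ and using $\mu^2\ge cjm/K$ proves the lemma. ∎

## References

[1] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," *Proc. IEEE ISIT*, 2021. arXiv:2102.00235.

[2] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, 2021. arXiv:1912.11247.

[3] L. Ramesh, C. R. Murthy, and H. Tyagi, "Multiple support recovery using very few measurements per sample," *IEEE Trans. Signal Process.*, 2022. arXiv:2105.09855.

[4] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

[5] S. Park, N. Y. Yu, and H.-N. Lee, "An information theoretic study for noisy compressed sensing with joint sparsity model-2," arXiv:1604.00742.

[6] P. Gong, J. Ye, and C. Zhang, "Robust multi-task feature learning," *Proc. ACM KDD*, 2012.

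[7] W. Kong, R. Somani, S. Kakade, and S. Oh, "Robust meta-learning for mixed linear regression with small batches," *Proc. NeurIPS*, 2020.

[8] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, 2010.

[9] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *Ann. Statist.*, 2019.

[10] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," *IEEE Trans. Inf. Theory*, 2025.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[12] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[13] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Comm. Statist. Theory Methods*, 1989.

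[14] M. Chen, C. Gao, and Z. Ren, "A general decision theory for Huber's $\epsilon$-contamination model," *Electron. J. Statist.*, 2016.

[15] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.
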